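\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calX}{\mathcal X}
\newcommand{\dd}{\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

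\title{On constant-coefficient descriptor representations of nonlinear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study when a smooth state-modulated port-Hamiltonian (pH) structure can be written as a descriptor system with constant interconnection, damping and port matrices, using hidden states that store no energy. If the dissipation has constant rank, this is possible if and only if the structure is closed under Courant brackets with its own lossless part. One set of matrices then serves all such structures with $n$ states and $m$ ports. Its size is $O((n+m)^2)$, and quadratic growth in $n$ is unavoidable. Solutions lift locally in time. If the dissipation is strict, the bracket condition is void and solutions lift for all time. For input-affine systems with a prescribed Hamiltonian, we give a necessary and sufficient condition for a representation over an open dense set of states.
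\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) modeling divides a physical system into energy storage, dissipation, and a power-conserving network that joins the two to the environment \cite{vdSJ14}. In a nonlinear model each of the three parts may depend on the state. Rolling contacts, rotating frames and variable transmissions modulate the network, and friction coefficients vary with the configuration. It is natural to ask how much of this dependence belongs to the system and how much to the chosen description.

In the geometric description, the network is a Dirac structure, the losses are given by a resistive structure, and the storage is a Lagrangian submanifold \cite{vdSMa20}. In the system theoretic description, one works with differential-algebraic equations whose coefficients encode the power balance \cite{BMXZ18,MM19}. Models with a constant Dirac structure and linear resistors form a distinguished class. They provide the geometric setting for energy-based modeling frameworks \cite{Kir26a}. Moreover, geometric and behavioral interconnection, which differ in general, agree for constant Dirac structures \cite{Kir26b}.

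Our aim is to decide which modulated systems belong to this class once the state space is enlarged. For a system with state $x$ and Hamiltonian $H$ we look for a representation
\begin{equation}\label{e:intro}
\tfrac{\dd}{\dd t}X(s)=(J-R)z+Bu,\qquad y=B^\top z,\qquad \dd X(s)^\top z=\dd(H\circ\pi)(s),\qquad x=\pi(s),
\end{equation}
with \emph{constant} matrices $J=-J^\top$, $R=R^\top\ge0$ and $B$. Here $X$ embeds the enlarged state manifold in some $\R^N$, and the submersion $\pi$ forgets the hidden states. All nonlinearity in \eqref{e:intro} lies in the relation between $X$ and $z$, which is a Lagrange structure. The energy is still $H(x)$.

For linear systems, Gernandt, Philipp, Preuster and Schaller \cite{GPPS23}, building on \cite{vdSMe23}, showed that every geometric pH system has a descriptor form in which constant matrices act directly on the efforts, provided that the state is augmented. They point out that the structures may also depend on the state, and they restrict themselves to the stationary case. Their result is our starting point. Linear systems on Hilbert spaces have since been treated in \cite{FR26}. For nonlinear systems, Dirac and Lagrange constraints are converted into one another in \cite{vdSMa20,MvdS26}, and polynomial immersions are constructed in \cite{ISWF26}. In these nonlinear results the structure matrices still depend on the state.

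Without dissipation, the answer is essentially known. A Dirac structure that is closed under the Courant bracket has canonical coordinates near regular points \cite{Cou90,DvdS98}. Singular points can be handled by symplectic and presymplectic realizations \cite{Wei83,CM11,FM18}, see also \cite{GT89}. Hamiltonian realizations of input-output systems are characterized in \cite{CvdS87}. We are not aware of a corresponding theorem in the presence of state-dependent dissipation.

The main contribution of this paper is such a theorem. Let $\calM$ be the composition of the Dirac and the resistive structure, assumed to be a smooth bundle, and let $\calM^0$ consist of its elements that dissipate no power. If $\calM^0$ has constant rank, then $\calM$ has a constant-coefficient representation, valid for all Hamiltonians at once, if and only if
\begin{equation}\label{e:intro_cond}
[\Gamma(\calM^0),\Gamma(\calM)]\subset\Gamma(\calM),
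\end{equation}
see Corollary~\ref{c:main}. The representation covers the whole state manifold, and solutions lift to it locally in time. The matrices $J,R,B$ depend only on the numbers $n$ of states and $m$ of ports. Their size is $O((n+m)^2)$, and for fixed $m$ this order is optimal (Theorem~\ref{t:size}).

If the dissipation is strict, i.e., $\calM^0=0$, then \eqref{e:intro_cond} is void and solutions lift for all time. Thus arbitrarily small losses in all directions remove every obstruction, including the failure of the Jacobi identity. In particular, one fixed network of unit resistors and gyrators, attached to a suitable storage element, realizes exactly every smooth input-affine system of given dimensions that is strictly passive in state and input with a Morse storage function (Corollary~\ref{c:passive}). For a general input-affine system with a prescribed Hamiltonian, Theorem~\ref{t:fixed} gives a necessary and sufficient condition for a representation over an open dense set of states.

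Several ingredients are borrowed. Bundles satisfying \eqref{e:intro_cond} were introduced by \v Severa and Strobl \cite{SS19}, as transverse generalized metrics, in the study of gauged sigma models. Our treatment of lossless directions adapts the flow averages of \cite{CM11,FM18}. The dissipative directions are handled by Nash's embedding theorem, combined with the symmetrization of a non-symmetric constitutive matrix by doubling the variables \cite{Mil90,CG94}.

Section~\ref{s:prelim} collects the geometric tools, and Section~\ref{s:defn} defines the two classes of systems. The results are proved in Section~\ref{s:equiv}. Section~\ref{s:concl} lists what remains open.

\section{Preliminaries from differential geometry}\label{s:prelim}
\noindent\textbf{Notation:} All spaces are real. Manifolds, maps, subbundles and sections are of class $C^\infty$, and manifolds are second countable and without boundary. We write $\Gamma(\calV)$ for the sections of a bundle $\calV$, $L_V$ for the Lie derivative, and $\iota_V$ for contraction in the first argument. The state manifold $\calX$ has dimension $n$, and the number of ports is $m\ge0$.

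For a manifold $\calX$ put $\wh\calX=\calX\times\R^m$, with coordinate $q$ on the second factor. An object on $\wh\calX$ is \emph{invariant} if translations in $q$ preserve it. Let $\E$ be the bundle over $\calX$ with fibers
\[
\E_x=(T_x\calX\times\R^m)\times(T_x^*\calX\times\R^m).
\]
We write its elements as $a=(f,y,e,u)=(V,\alpha)$, with \emph{flow} $V=f+y\cdot\partial_q$ and \emph{effort} $\alpha=e+u\cdot\dd q$. A section of $\E$ is then a pair of an invariant vector field and an invariant one-form on $\wh\calX$. For $a=(V,\alpha)$ and $b=(W,\beta)$, the \emph{power}, the \emph{pairing} and, for sections, the \emph{Courant bracket} in Dorfman's form are
\[
P(a)=\alpha(V),\qquad \pair ab=\alpha(W)+\beta(V),\qquad [a,b]=\big([V,W],\,L_V\beta-\iota_W\dd\alpha\big).
\]
The pairing has signature $(n+m,n+m)$, and $\perp$ refers to it unless stated otherwise.

\begin{defn}
A subbundle $\calV\subset\E$ is \emph{monotone} if $P\ge0$ on $\calV$. Its \emph{lossless part} is $\calV^0=\{a\in\calV:P(a)=0\}$. A monotone subbundle is called
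\begin{itemize}
\item[\rm(i)] \emph{maximal} if it has rank $n+m$;
\item[\rm(ii)] \emph{regular} if $\calV^0$ has constant rank, and \emph{strict} if $\calV^0=0$;
\item[\rm(iii)] \emph{integrable} if $[k,a]\in\Gamma(\calV)$ for all $k,a\in\Gamma(\calV)$ with $P(k)\equiv0$;
\item[\rm(iv)] \emph{split} if $\calV^0$ has a global frame $k_1,\dots,k_\kappa$ and a complement $\calV_+$ in $\calV$ such that the vector fields of the $k_j$ are complete, $[k_i,k_j]=0$, and $[k_j,\Gamma(\calV_+)]\subset\Gamma(\calV_+)$.
\end{itemize}
The algebraic notions are also used for single subspaces.
\end{defn}

By the Cauchy--Schwarz inequality, the fibers of $\calV^0$ are subspaces, and
\begin{equation}\label{e:CS}
\calV^0\perp\calV.
\end{equation}
A monotone subspace of $\E_x$ has dimension at most $n+m$. For a function $\rho$ on $\calX$ and sections $k=(V,\alpha)$, $a=(W,\beta)$ we have
\[
[k,\rho a]=\rho[k,a]+(V\rho)a,\qquad [\rho k,a]=\rho[k,a]-(W\rho)k+\pair ka\,(0,\dd\rho).
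\]
Hence, for regular $\calV$, the class of $[k,a]$ modulo $\calV$ defines a tensor on $\calV^0\times\calV$, and integrability can be checked on frames. In particular, split bundles are integrable. Strict bundles are split, with $\kappa=0$.

\begin{lem}\label{l:extend}
Every strict subbundle is contained in a maximal strict subbundle. A maximal strict subbundle is the graph of an invertible bundle map from flows to efforts with positive definite symmetric part.
\end{lem}
\begin{proof}
If $\calV$ is strict, the pairing is non-degenerate on $\calV^\perp$. Represent it there by a symmetric endomorphism with respect to an auxiliary fiber metric, and add its positive spectral subbundle to $\calV$. A strict subbundle contains no nonzero element $(V,0)$ or $(0,\alpha)$, which gives the second claim.
\end{proof}

Let $k=(V,\alpha)\in\Gamma(\E)$, and let $\phi_\tau$ be the local flow of $V$ on $\wh\calX$. Put
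\begin{equation}\label{e:Phi}
\lambda_\tau=\int_0^\tau\phi_t^*\alpha\,\dd t,\qquad
\Phi_\tau(W,\beta)=\big(\phi_{\tau*}W,\ \phi_{\tau*}(\beta+\iota_W\dd\lambda_\tau)\big).
\end{equation}
These objects are compatible with translations in $q$, so $\Phi_\tau$ maps fibers of $\E$ isomorphically onto fibers of $\E$. It preserves $P$, because $\dd\lambda_\tau(W,W)=0$. The following fact is standard.

\begin{lem}\label{l:flow}
If a subbundle $\calV$ satisfies $[k,\Gamma(\calV)]\subset\Gamma(\calV)$, then $\Phi_\tau$ preserves $\calV$. If $[k,a]=0$, then $\Phi_\tau$ preserves the section $a$.
\end{lem}
\begin{proof}
For $a=(W,\beta)$ we have $\Phi_\tau^{-1}(a\circ\phi_\tau)=(\phi_\tau^*W,\ \phi_\tau^*\beta-\iota_{\phi_\tau^*W}\dd\lambda_\tau)$. Differentiation gives
\[
\tfrac{\dd}{\dd\tau}\Phi_\tau^{-1}(a\circ\phi_\tau)=\Phi_\tau^{-1}([k,a]\circ\phi_\tau).
\]
This proves the second claim. For a local frame of $\calV$ it is a linear system of differential equations, so the span of the pulled back frame is locally constant in $\tau$.
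\end{proof}

We also use the isometric embedding theorem of Nash \cite{Nas56}, with the quadratic dimension bound from \cite[Section 3.1]{Gro86}.

\begin{thm}[{\bf\cite{Nas56,Gro86}}]\label{t:nash}
There is an absolute integer $C$ such that every smooth Riemannian manifold $(\Sigma,g)$ of dimension $\nu\ge1$, compact or not, has a smooth embedding $w:\Sigma\to\R^{C\nu^2}$ with $g=\dd w\cdot\dd w$.
\end{thm}

\section{Two formulations of nonlinear pH systems}\label{s:defn}
We first recall the modulated geometric formulation and then define descriptor systems with constant coefficients.

\subsection{Geometric pH systems with state modulation}
Consider a Dirac structure $\calD(x)$ and a maximal resistive structure $\calR(x)$ as in \cite{GPPS23}, now depending on $x\in\calX$. The dynamics depend on them only through the composition
\[
\calM(x)=\{(f,y,e,u): (f,f_R,y,e,e_R,u)\in\calD(x)\text{ for some }(f_R,e_R)\in\calR(x)\}.
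\]
This is a maximal monotone subspace of $\E_x$, see \cite{vdSMe23}, on which $P=-e_R\cdot f_R$ is the dissipated power. We assume that it depends smoothly on $x$.

\begin{defn}
A \emph{geometric pH system} is a pair $(\calM,\calL)$ of a maximal monotone subbundle $\calM\subset\E$ and a Lagrangian submanifold $\calL\subset T^*\calX$. A \emph{trajectory} of a subbundle $\calV\subset\E$ consists of a $C^1$ curve $x$ and continuous $y,e,u$, defined on an interval, with
\[
(-\dot x(t),y(t),e(t),u(t))\in\calV(x(t)).
\]
A \emph{solution} of $(\calM,\calL)$ is a trajectory of $\calM$ with $(x(t),e(t))\in\calL$ for all $t$.
\end{defn}

\subsection{Descriptor systems with constant coefficients}
\begin{defn}\label{d:desc}
A \emph{constant-coefficient descriptor system} of \emph{size} $N$ over an open set $\calU\subset\calX$ is a tuple $\Delta=(\calC,\Sigma,X,\pi)$ consisting of
\begin{itemize}
\item a maximal monotone subspace $\calC\subset\R^{N+m}\times\R^{N+m}$,
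\item a manifold $\Sigma$ with an embedding $X:\Sigma\to\R^N$, and
\item a surjective submersion $\pi:\Sigma\to\calU$.
\end{itemize}
A \emph{trajectory} of $\Delta$ consists of a $C^1$ curve $s$ in $\Sigma$ and continuous $z,y,e,u$ with
\begin{equation}\label{e:desc}
\big(-\tfrac{\dd}{\dd t}X(s),y,z,u\big)\in\calC,\qquad \dd X(s)^\top z=\dd\pi(s)^\top e.
\end{equation}
We call it a \emph{lift} of $(\pi(s),y,e,u)$. It is a \emph{solution} for $\calL$ if also $(\pi(s),e)\in\calL$.
\end{defn}

Any constant Dirac and resistive structures may be used to form $\calC$. The next lemma shows that the remaining equations describe a storage element.

\begin{lem}
The set $\wt\calL=\{(X(s),z):\dd X(s)^\top z=\dd\pi(s)^\top e\text{ for some }(\pi(s),e)\in\calL\}$ is a Lagrangian submanifold of $\R^N\times\R^N$. On it we have $z\cdot\dd X=e\cdot\dd\pi$, so that $\wt\calL$ and $\calL$ absorb the same power.
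\end{lem}
\begin{proof}
Since $\pi$ is a submersion, the covectors $\dd\pi(s)^\top e$ with $(\pi(s),e)\in\calL$ form a submanifold of $T^*\Sigma$ of dimension $\dim\Sigma$. Its preimage under the surjective bundle map $z\mapsto\dd X^\top z$ has dimension $N$. The identity $z\cdot\dd X=e\cdot\dd\pi$ holds by definition, and its right-hand side is closed because $\calL$ is Lagrangian.
\end{proof}

Eliminating $z$ and the hidden velocities from \eqref{e:desc} at a point $s$ gives the subspace
\begin{equation}\label{e:Cs}
\calC_s=\big\{(\dd\pi\,v,y,e,u): v\in T_s\Sigma,\ (\dd X\,v,y,z,u)\in\calC\text{ and }\dd X^\top z=\dd\pi^\top e\text{ for some }z\big\}
\end{equation}
of $\E_{\pi(s)}$. It is monotone, since $e\cdot\dd\pi\,v=z\cdot\dd X\,v$.

\begin{defn}\label{d:rep}
A system $\Delta$ over $\calX$ \emph{represents} $\calM$ if $\calC_s=\calM(\pi(s))$ for all $s\in\Sigma$.
\end{defn}

In this case every solution of $\Delta$ for $\calL$ projects to a solution of $(\calM,\calL)$, whatever $\calL$ is.

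Our constructions use only one subspace $\calC$. With $C$ from Theorem~\ref{t:nash}, put
\[
d=2n+1+m,\qquad r=C(n+2d)^2,\qquad l=2(n+4d)+1,\qquad N=r+2l+m.
\]
We say that $\Delta$ is in \emph{normal form} if $\calC=\{(f,y,z,u):-f=(J-R)z+Bu,\ y=B^\top z\}$ with
\begin{equation}\label{e:normal}
J=\begin{bmatrix}0&0&0&0\\0&0&I_l&0\\0&-I_l&0&0\\0&0&0&0\end{bmatrix},\qquad
R=\begin{bmatrix}I_r&0&0&0\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\0\\I_m\end{bmatrix}.
\end{equation}
This is a network of $r$ unit resistors, $l$ unit gyrators and $m$ direct connections, and $N=O((n+m)^2)$. If $\calL$ is the graph of $\dd H$, the equations of $\Delta$ are \eqref{e:intro}.

\section{Equivalence of the two formulations}\label{s:equiv}
We construct descriptor systems from regular integrable bundles and then show that integrability is necessary. The last subsection treats a single Hamiltonian.

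\subsection{From geometric pH to descriptor pH}
With Subsection~\ref{ss:fixed} in mind, we do not require maximality in the next theorem.

\begin{thm}\label{t:construct}
Let $\calV\subset\E$ be a regular integrable monotone subbundle. Then there is a descriptor system $\Delta$ in normal form over $\calX$ such that the following hold:
\begin{itemize}
\item[\rm(i)] For all $s\in\Sigma$, the space $\calC_s$ contains $\calV(\pi(s))$ and has the same lossless part. In particular, $\Delta$ represents $\calV$ if $\calV$ is maximal.
\item[\rm(ii)] Given a trajectory of $\calV$, a time $t_0$ and a point $s_0\in\pi^{-1}(x(t_0))$, there is a lift near $t_0$ with $s(t_0)=s_0$.
\end{itemize}
If $\calV$ is split, in particular if it is strict, then $\Delta$ can be chosen such that the lift in {\rm(ii)} is unique and exists on the whole interval of the trajectory.
\end{thm}
\begin{proof}
\emph{Step 1: Reduction to a map and a one-form.}
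By a \emph{model} we mean a manifold $\Sigma$ of dimension at most $n+4d$, a map $w:\Sigma\to\R^r$, an invariant one-form $\Lambda$ on $\wh\Sigma$, and a map
\[
\Pi:\wh\Sigma\to\wh\calX,\qquad \Pi(s,q)=(\pi(s),q+\chi(s)),
\]
where $\pi$ is a surjective submersion. A vector $v\in T_s\Sigma\times\R^m$ \emph{realizes} $a=(V,\alpha)\in\E_{\pi(s)}$ if
\begin{equation}\label{e:realize}
\dd\Pi\,v=V,\qquad \Pi^*\alpha=(\dd w\,v)\cdot\dd w+\iota_v\dd\Lambda.
\end{equation}
This relation is linear in $(v,a)$. Evaluating its second equation on $v$ gives
\begin{equation}\label{e:power}
P(a)=|\dd w\,v|^2.
\end{equation}

Every model yields a system in normal form for which $\calC_s$ is the set of elements realized at $s$. Indeed, using $q+\chi(s)$ as a new coordinate preserves invariance, so we may assume $\chi=0$. By Whitney's theorem there is an embedding $\xi:\Sigma\to\R^l$. We can then write $\Lambda=\eta\cdot\dd\xi-c\cdot\dd q$ with maps $\eta:\Sigma\to\R^l$ and $c:\Sigma\to\R^m$. Put $X=(w,\xi,\eta,c)$. For $\dd X\,v=(f_w,f_\xi,f_\eta,f_c)$ and $y=\dd q\,v$, the condition $(\dd X\,v,y,z,u)\in\calC$ means $z=(f_w,f_\eta,-f_\xi,y)$ and $u=-f_c$. For these values,
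\[
z\cdot\dd X+u\cdot\dd q=f_w\cdot\dd w+f_\eta\cdot\dd\xi-f_\xi\cdot\dd\eta+y\cdot\dd c-f_c\cdot\dd q=(\dd w\,v)\cdot\dd w+\iota_v\dd\Lambda.
\]
So \eqref{e:Cs} and \eqref{e:realize} express the same conditions.

\smallskip
\emph{Step 2: A model of a maximal strict bundle $\calN$.}
By Lemma~\ref{l:extend}, $\calN=\{(V,MV)\}$ with $M+M^\top>0$. Choose a Riemannian metric $g_0$ on $\calX$, extended by zero to the port directions, such that $M-g_0$ still has positive definite symmetric part. Such metrics exist locally, and the condition is convex, so a partition of unity gives a global one.

Let $\zeta:\calX\to\R^{2n+1}$ be an embedding. Put $\wh\zeta=(\zeta,q):\wh\calX\to\R^d$ and $Z=\dd\wh\zeta$. Let $Z^\dagger$ be the left inverse of $Z$ that vanishes on the Euclidean orthogonal complement of its range. The $d\times d$ matrix function
\[
\wt M=(Z^\dagger)^\top(M-g_0)Z^\dagger+(I-ZZ^\dagger)
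\]
on $\calX$ has positive definite symmetric part and satisfies $Z^\top\wt MZ=M-g_0$. Write $\wt M^{-1}=S+T$ with $S=S^\top>0$ and $T=-T^\top$.

Let $\Sigma_0=\calX\times\R^d\times\R^d$, with points $(x,\theta_1,\theta_2)$, and let $\Pi:\wh\Sigma_0\to\wh\calX$ be the projection. Define
\begin{align*}
g&=g_0+\tfrac12\,\dd\theta_1^\top S\,\dd\theta_1+\tfrac12(\dd\theta_2-T\dd\theta_1)^\top S^{-1}(\dd\theta_2-T\dd\theta_1),\\
\Lambda&=\theta_1\cdot\dd\wh\zeta+\tfrac12\,\theta_2\cdot\dd\theta_1.
\end{align*}
As $g$ is a Riemannian metric on $\Sigma_0$, Theorem~\ref{t:nash} gives $w:\Sigma_0\to\R^r$ with $g=\dd w\cdot\dd w$.

Consider $v=V+\vartheta_1\cdot\partial_{\theta_1}+\vartheta_2\cdot\partial_{\theta_2}$, and abbreviate $\rho=\frac12S^{-1}(\vartheta_2-T\vartheta_1)$. The right-hand side of the second equation in \eqref{e:realize} equals
\[
\big(g_0V+Z^\top\vartheta_1\big)+\big(\tfrac12S\vartheta_1+T\rho-ZV+\tfrac12\vartheta_2\big)\cdot\dd\theta_1+\big(\rho-\tfrac12\vartheta_1\big)\cdot\dd\theta_2.
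\]
The coefficient of $\dd\theta_2$ vanishes exactly when $\vartheta_2=(S+T)\vartheta_1$. In that case the coefficient of $\dd\theta_1$ is $(S+T)\vartheta_1-ZV$. Thus the covector has the form $\Pi^*\alpha$ if and only if
\begin{equation}\label{e:theta}
\vartheta_1=\wt MZV,\qquad\vartheta_2=ZV,
\end{equation}
and then $\alpha=g_0V+Z^\top\wt MZV=MV$. At every point this model therefore realizes exactly the elements of $\calN$, each by a unique vector.

\smallskip
\emph{Step 3: Adding one lossless direction.}
Let $(\Sigma,w,\Lambda,\Pi)$ be a model with $\dim\Sigma<n+4d$, and let $k=(V,\alpha)$ be a section with $P(k)\equiv0$. With the notation of \eqref{e:Phi}, let $\Sigma'$ be the open set of all $(s,\tau)\in\Sigma\times\R$ for which $\phi_\tau$ is defined at $\Pi(s,0)$. We obtain a new model by setting
\[
w'=w,\qquad\Lambda'=\Lambda+\Pi^*\lambda_\tau,\qquad\Pi'=\phi_\tau\circ\Pi,
\]
where $\Pi^*\lambda_\tau$ has no $\dd\tau$-component. We claim that $v+\gamma\partial_\tau$ realizes $a'$ at $(s,\tau)$ if and only if
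\begin{equation}\label{e:step}
v\text{ realizes }a:=\Phi_\tau^{-1}(a'-\gamma k)\text{ at }s\qquad\text{and}\qquad\pair k{a'}=0.
\end{equation}

Write $a=(W,\beta)$ and $a'=(W',\beta')$. By \eqref{e:Phi},
\[
W'=\phi_{\tau*}W+\gamma V,\qquad\phi_\tau^*\beta'=\beta+\iota_W\dd\lambda_\tau+\gamma\,\phi_\tau^*\alpha.
\]
Since $\dd\Pi'(v+\gamma\partial_\tau)=\phi_{\tau*}\dd\Pi\,v+\gamma V$, the first equation of \eqref{e:realize} for $a'$ is equivalent to $\dd\Pi\,v=W$. Assume this, and note that
\[
\dd\Lambda'=\dd\Lambda+\Pi^*\dd\lambda_\tau+\dd\tau\wedge\Pi^*\phi_\tau^*\alpha.
\]
On vectors tangent to $\wh\Sigma$, the second equation for $a'$ reads
\[
\Pi^*\phi_\tau^*\beta'=(\dd w\,v)\cdot\dd w+\iota_v\dd\Lambda+\Pi^*\big(\iota_W\dd\lambda_\tau+\gamma\,\phi_\tau^*\alpha\big).
\]
This is the second equation for $a$. On $\partial_\tau$ it reads $\beta'(V)=-\alpha(\phi_{\tau*}W)$. As $\alpha(V)=0$, this is $\pair k{a'}=0$. The claim is proved.

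\smallskip
\emph{Step 4: Proof of {\rm(i)}.}
Choose a complement $\calV_+$ of $\calV^0$ in $\calV$ and, by Lemma~\ref{l:extend}, a maximal strict bundle $\calN\supset\calV_+$. The bundles $T\calX$ and $T^*\calX$ are each spanned by $2n+1$ sections, so $\E$ is spanned by $2d$ sections. Projecting them gives sections $k_1,\dots,k_\kappa$, with $\kappa=2d$, that span $\calV^0$. Start with the model of $\calN$ from Step~2, and apply Step~3 to $k_1,\dots,k_\kappa$ in turn. The result is a model on an open subset of $\Sigma_0\times\R^\kappa$, with points $s=(x_0,\theta,\tau)$.

Let $\Phi^j$ denote the map \eqref{e:Phi} for $k_j$ and the time $\tau_j$. Put
\[
\Phi=\Phi^\kappa\cdots\Phi^1,\qquad\wt k_j=\Phi^\kappa\cdots\Phi^{j+1}k_j\in\E_{\pi(s)},
\]
where $k_j$ is evaluated at the point reached from $x_0$ by the first $j$ flows. By integrability and Lemma~\ref{l:flow}, each $\Phi^j$ preserves $\calV$. It preserves $P$, and hence also $\calV^0$. So the $\wt k_j$ lie in $\calV^0(\pi(s))$, and they span this space when $\tau=0$. Let $\Sigma$ be the open set on which they span it. It contains $\Sigma_0\times\{0\}$, so $\pi:\Sigma\to\calX$ is surjective.

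For $s\in\Sigma$ the linear map
\begin{equation}\label{e:onto}
\calV_+(x_0)\times\R^\kappa\to\calV(\pi(s)),\qquad(a_0,\gamma)\mapsto\Phi a_0+\sum_j\gamma_j\wt k_j,
\end{equation}
is onto. If $v_0$ realizes $a_0$ in Step~2, then $v_0+\gamma\cdot\partial_\tau$ realizes the image of $(a_0,\gamma)$. Indeed, all intermediate elements lie in $\calV$, so the orthogonality required in \eqref{e:step} follows from \eqref{e:CS}. Thus $\calV(\pi(s))\subset\calC_s$.

Conversely, let $v_0+\gamma\cdot\partial_\tau$ realize an element $a$ with $P(a)=0$. By \eqref{e:step}, $a=\Phi a_0+\sum_j\gamma_j\wt k_j$, where $v_0$ realizes $a_0\in\calN$. Applying \eqref{e:power} to both models gives $P(a_0)=|\dd w\,v_0|^2=P(a)=0$. Hence $a_0=0$, $v_0=0$ and $a\in\calV^0$. This proves (i).

\smallskip
\emph{Step 5: Lifting trajectories.}
The surjective bundle map \eqref{e:onto} has a smooth right inverse. So each $a\in\calV(\pi(s))$ is realized by a vector that depends smoothly on $s$ and linearly on $a$. Let $\ell_sa$ be its component in $T_s\Sigma$. For a trajectory put $a(t)=(-\dot x,y,e,u)(t)$. In submersion coordinates $s=(x,\sigma)$, the equations
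\[
\pi(s)=x(t),\qquad\dot s=-\ell_s\,a(t)
\]
reduce to an ordinary differential equation for $\sigma$ whose right-hand side is continuous in $t$ and smooth in $\sigma$. Its local solution, with $z$ from Step~1, is a lift. This proves (ii).

If $\calV$ is split, use in Step~4 the frame $k_1,\dots,k_\kappa$ and the complement $\calV_+$ from the definition. All flows are complete, and by Lemma~\ref{l:flow} the $\Phi^j$ preserve the frame and $\calV_+$. Hence $\wt k_j=k_j$ and $\Sigma=\Sigma_0\times\R^\kappa$. The last paragraph of Step~4, applied to $a=0$, shows that realizing vectors are unique. Therefore lifts are unique.

Write $a(t)=a_+(t)+\sum_j\gamma_j(t)k_j$ with $a_+(t)\in\calV_+$. A lift satisfies $\dot\tau=-\gamma(t)$, which determines $\tau$ on the whole interval. Next, $x_0(t)$ is obtained from $x(t)$ by reversing the complete flows. Finally, by \eqref{e:theta}, $\dot\theta$ is a continuous function of $x_0(t)$ and $\Phi^{-1}a_+(t)$ that does not involve $\theta$. So a lift remains in a compact subset of $\Sigma$ during each compact subinterval, and it extends to the whole interval.
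\end{proof}

\subsection{From descriptor pH to geometric pH}
Let $\Delta$ be any system as in Definition~\ref{d:desc}, not necessarily in normal form. Put $\wh X(s,q)=(X(s),q)$ and $\wh\pi(s,q)=(\pi(s),q)$. A \emph{covering} of a section $a=(V,\alpha)$ on an open subset of $\Sigma$ is a pair $(v,A)$ of an invariant vector field $v$ and a map $A=(\varphi,\psi)$ from that subset to $\R^{N+m}\times\R^{N+m}$ with
\begin{equation}\label{e:cover}
\dd\wh\pi\,v=V,\qquad\varphi=\dd\wh X\,v,\qquad\psi\cdot\dd\wh X=\wh\pi^*\alpha.
\end{equation}
By \eqref{e:Cs}, we have $a(\pi(s))\in\calC_s$ if and only if \eqref{e:cover} has a solution at $s$ with $A\in\calC$.

If $A$ is confined to a fixed subspace, then \eqref{e:cover} is a linear system with smooth coefficients. Its rank is locally constant on an open dense set, and there the solution of least norm is smooth. Hence solvability at each point of an open dense set gives a smooth covering on an open dense set.

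\begin{lem}\label{l:cover}
Let $(v_i,A_i)$ cover $a_i$ for $i=1,2$. Then $\pair{A_1}{A_2}=\pair{a_1}{a_2}\circ\pi$. If the one-form $\pair{\dd A_1}{A_2}$ vanishes, then $([v_1,v_2],\,v_1A_2-v_2A_1)$ covers $[a_1,a_2]$.
\end{lem}
\begin{proof}
The first claim follows from $\psi_i\cdot\varphi_j=\alpha_i(V_j)\circ\pi$. Next, $\dd\wh\pi[v_1,v_2]=[V_1,V_2]$ and $\dd\wh X[v_1,v_2]=v_1\varphi_2-v_2\varphi_1$. Finally,
\begin{align*}
\wh\pi^*(L_{V_1}\alpha_2-\iota_{V_2}\dd\alpha_1)&=L_{v_1}(\psi_2\cdot\dd\wh X)-\iota_{v_2}\dd(\psi_1\cdot\dd\wh X)\\
&=(v_1\psi_2-v_2\psi_1)\cdot\dd\wh X+\psi_2\cdot\dd\varphi_1+\varphi_2\cdot\dd\psi_1,
\end{align*}
and the last two terms add up to $\pair{\dd A_1}{A_2}$.
\end{proof}

\begin{thm}\label{t:necessary}
Let $\calS_\Delta$ be the $C^\infty(\calX)$-module of all $a\in\Gamma(\E)$ such that $a(\pi(s))\in\calC_s$ for all $s$ in some open dense subset of $\Sigma$. If $k,a\in\calS_\Delta$ and $P(k)\equiv0$, then $[k,a]\in\calS_\Delta$. In particular, a maximal monotone subbundle represented by $\Delta$ is integrable.
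\end{thm}
\begin{proof}
On an open dense set, choose coverings $(v_1,A_1)$ of $k$ and $(v_2,A_2)$ of $a$ with $A_1,A_2\in\calC$. By Lemma~\ref{l:cover}, $A_1$ takes values in the constant subspace $\calC^0$, and so do its derivatives. Hence $\pair{\dd A_1}{A_2}=0$ by \eqref{e:CS}. As $\calC$ is constant, $v_1A_2-v_2A_1$ takes values in $\calC$, and Lemma~\ref{l:cover} gives $[k,a]\in\calS_\Delta$. If $\Delta$ represents $\calM$, then $\calS_\Delta=\Gamma(\calM)$ by continuity.
\end{proof}

Theorems~\ref{t:construct} and~\ref{t:necessary} together give our main result.

\begin{cor}\label{c:main}
For a regular maximal monotone subbundle $\calM\subset\E$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\calM$ is represented by a constant-coefficient descriptor system.
\item[\rm(ii)] $[\Gamma(\calM^0),\Gamma(\calM)]\subset\Gamma(\calM)$.
\item[\rm(iii)] $\calM$ is represented by a descriptor system with the matrices \eqref{e:normal}.
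\end{itemize}
\end{cor}

\begin{ex}
{\bf(a)} If $\calM$ is a Dirac structure, then $\calM^0=\calM$, and (ii) is Courant's condition. It fails, for instance, for the Dirac structure of a nonholonomic distribution.

\smallskip\noindent
{\bf(b)} Let $\calM$ be given by $\dot x=(J(x)-R(x))e+G(x)u$, $y=G(x)^\top e$, with $R(x)>0$. Then $\calM^0$ is spanned by the sections $(-G_j,\dd q_j)$, where $G_j$ are the columns of $G$. The bracket with such a section is $-L_{G_j}$. So (ii) holds if and only if $[G_i,G_j]=0$ and $L_{G_j}(J-R)=0$ for all $i,j$, where $J-R$ is regarded as a contravariant two-tensor. The Jacobi identity for $J$ plays no role.

\smallskip\noindent
{\bf(c)} Consider a mechanical system with $(x_1,x_2)\in\R^\nu\times\R^\nu$,
\[
\dot x_1=e_2,\qquad\dot x_2=-e_1-D(x_1)e_2+Gu,\qquad y=G^\top e_2,
\]
where $G$ is constant and $D+D^\top>0$. The gyroscopic part of $D$ is arbitrary. Here $\calM^0=\{e_2=0\}$ has a frame of constant sections whose flows translate $x_2$. The complement $\{e_1=0,\,u=0\}$ has a frame independent of $x_2$. So $\calM$ is split, and for every Hamiltonian the solutions lift to a system \eqref{e:intro} for as long as they exist.
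\end{ex}

The quadratic size of \eqref{e:normal} comes from Theorem~\ref{t:nash}. No other construction can avoid it.

\begin{thm}\label{t:size}
For all $n\ge2$ and $m\ge0$ there is a maximal strict bundle over a ball in $\R^n$ such that the size $N$ of every representation satisfies $2N+m\ge(n^2-1)/12$.
\end{thm}
\begin{proof}
For a Riemannian metric $g$ on a ball, let $\calM=\{(f,y,gf,y)\}$, and let $\Delta$ represent $\calM$.

First, every $(V',\alpha')\in\calC_s^\perp$ admits a solution of \eqref{e:cover} at $s$ with $A\in\calC^\perp$. To see this, consider the linear functional $\alpha(V')+\alpha'(\dd\wh\pi\,v)$ of the variables $v$, $\alpha$ and $(\varphi,\psi)\in\calC$. It vanishes whenever the last two equations of \eqref{e:cover} hold. So there are multipliers $\psi'$ and $v'$ such that, identically in these variables,
\[
\alpha(V')+\alpha'(\dd\wh\pi\,v)=\psi'\cdot(\dd\wh X\,v-\varphi)+(\wh\pi^*\alpha-\psi\cdot\dd\wh X)(v').
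\]
Comparing coefficients gives $\dd\wh\pi\,v'=V'$, $\psi'\cdot\dd\wh X=\wh\pi^*\alpha'$ and $(\dd\wh X\,v',\psi')\in\calC^\perp$.

Let $E_1,\dots,E_n$ be an orthonormal frame. Put $a_i=(E_i,0,gE_i,0)\in\Gamma(\calM)$ and $a_j'=(E_j,0,-gE_j,0)\in\Gamma(\calM^\perp)$. On an open dense set, choose coverings $(v_i,A_i)$ and $(v_j',A_j')$ of these sections with $A_i\in\calC$ and $A_j'\in\calC^\perp$. The $v_j'$ are vector fields on $\Sigma$ that project to the $E_j$. Let $\omega_{ik}=g(\nabla E_i,E_k)$ be the Levi-Civita connection forms. Koszul's formula gives $\pair{[a_j',a_i]}{a_k}=2\omega_{ik}(E_j)$, cf.\ \cite{Hit06}. All derivatives of $A_j'$ lie in $\calC^\perp$, so Lemma~\ref{l:cover} yields
\[
\pair{v_j'A_i}{A_k}=2\,\omega_{ik}(E_j)\circ\pi.
\]

Equip $\calC/\calC^0$ with the inner product induced by $\frac12\pair\cdot\cdot$. This Euclidean space has dimension at most $N+m$, and the classes $\bar A_i$ are orthonormal. Write $\dd\bar A_i=\sum_k\wt\omega_{ik}\bar A_k+h_i$, with $h_i$ orthogonal to all $\bar A_k$. The last display says that the one-forms $\sigma_{ik}=\wt\omega_{ik}-\pi^*\omega_{ik}$ vanish on all $v_j'$. Hence $\dd\sigma_{ik}(v_j',v_p')=-\sigma_{ik}([v_j',v_p'])$. Evaluate the Gauss equation
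\[
\dd\wt\omega_{ik}-\sum_\mu\wt\omega_{i\mu}\wedge\wt\omega_{\mu k}=-h_i\wedge h_k
\]
on $(v_j',v_p')$, and put $h_{ij}=h_i(v_j')$. For the curvature forms $\Omega_{ik}$ of $g$ we obtain
\[
\Omega_{ik}(E_j,E_p)\circ\pi=h_{ip}\cdot h_{kj}-h_{ij}\cdot h_{kp}+\sigma_{ik}([v_j',v_p']).
\]

Both $\sigma_{ik}$ and $[v_j',v_p']$ are skew in their indices, and $\dim\Sigma\le N$. So, at a point, the right-hand side is a fixed polynomial map of at most $n^2(N+m)+n(n-1)N\le n^2(2N+m)$ real numbers. The closure $Y_N$ of its image is a semialgebraic set of at most that dimension. The algebraic curvature tensors form a vector space of dimension $n^2(n^2-1)/12$, and each is the curvature of some metric at the origin. Choose one outside the finitely many $Y_N$ with $2N+m<(n^2-1)/12$. On a small ball the curvature stays outside these closed sets, which excludes these sizes.
\end{proof}

\subsection{Systems with a prescribed Hamiltonian}\label{ss:fixed}
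So far one representation had to serve all Lagrange structures. We now fix a function $H$ on $\calX$ and a smooth input-affine system
\begin{equation}\label{e:affine}
\dot x=F(x)+G(x)u,\qquad y=h(x)+D(x)u.
\end{equation}
We say that $\Delta$ \emph{represents \eqref{e:affine} with Hamiltonian $H$} over $\calU=\pi(\Sigma)$ if, for all $s\in\Sigma$, $x=\pi(s)$ and all $f,y,u$,
\begin{equation}\label{e:repH}
(f,y,\dd H(x),u)\in\calC_s\quad\Longleftrightarrow\quad -f=F(x)+G(x)u\ \text{ and }\ y=h(x)+D(x)u.
\end{equation}
With the columns $G_j$ of $G$ and $D_j$ of $D$, define the sections
\[
a_0=(-F+h\cdot\partial_q,\ \dd H),\qquad a_j=(-G_j+D_j\cdot\partial_q,\ \dd q_j),\quad j=1,\dots,m.
\]
The dissipation inequality $\frac{\dd}{\dd t}H\le u\cdot y$ says that their span is monotone. Let $\calS$ be the smallest $C^\infty(\calX)$-module of sections that contains $a_0,\dots,a_m$ and that contains $[k,a]$ whenever $k,a\in\calS$ and $P(k)\equiv0$. Put $\calS(x)=\{a(x):a\in\calS\}$.

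Three integers are attached to $\calS(x)$: its dimension, the rank of $P$ on it, and the dimension of its projection to the efforts. They are bounded and lower semicontinuous in $x$. So the set $\calU_{\rm reg}$ on which all three are locally constant is open and dense.

\begin{thm}\label{t:fixed}
The system \eqref{e:affine} with Hamiltonian $H$ is represented by a constant-coefficient descriptor system over some open dense subset of $\calX$ if and only if
\begin{itemize}
\item[\rm(a)] $P(a)\ge0$ for all $a\in\calS$, and
\item[\rm(b)] the only section in $\calS$ whose effort vanishes identically is zero.
\end{itemize}
In this case there is a representation in normal form over $\calU_{\rm reg}$, to which solutions with values in $\calU_{\rm reg}$ lift locally in time.
\end{thm}
\begin{proof}
Let $\Delta$ be a representation over an open dense set. By \eqref{e:repH} and linearity, $\calC_s$ contains $a_0,\dots,a_m$ and no nonzero element with zero effort. Theorem~\ref{t:necessary} gives $\calS\subset\calS_\Delta$. For each $a\in\calS$, the assertions in (a) and (b) therefore hold on a dense subset of $\calX$, and by continuity they hold everywhere.

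Conversely, assume (a) and (b). The set $\calU_{\rm reg}$ is a finite disjoint union of open sets $\calU$ on which the three integers are constant. On each of them the spaces $\calS(x)$ form a regular monotone subbundle $\calV$, with local frames taken from $\calS$. A local section of $\calV$, multiplied by a cutoff function of small support, thus belongs to $\calS$. This has two consequences. First, $\calV$ is integrable. Second, the subbundle of elements of $\calV$ with zero effort vanishes, by (b).

Apply Theorem~\ref{t:construct} on each $\calU$. The models in Step~4 of its proof all have dimension $n+4d$, so Step~1 can be applied to their disjoint union. The resulting $\calC_s$ contains $a_0+\sum_ju_ja_j$ for every $u$. An element of $\calC_s$ with zero effort is lossless, so it lies in $\calV$ and must vanish. This proves \eqref{e:repH}. Solutions of \eqref{e:affine}, with $e=\dd H(x)$, are trajectories of $\calV$ and hence lift locally.
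\end{proof}

Under strict passivity no exceptional set is needed, even at equilibria. The proof first writes the system in modulated pH form, a step that has been studied before, cf.\ \cite{KBRS24}.

\begin{cor}\label{c:passive}
Assume that all critical points of $H$ are non-degenerate. Assume also that, for some Riemannian norm and some continuous function $\varepsilon>0$,
\begin{equation}\label{e:strict}
u\cdot(h+Du)-\dd H(F+Gu)\ge\varepsilon\,\big(|\dd H|^2+|u|^2\big)\qquad\text{on }\calX\times\R^m.
\end{equation}
Then \eqref{e:affine} with Hamiltonian $H$ is represented over $\calX$ by a system \eqref{e:intro} with the matrices \eqref{e:normal} and $\Sigma=\calX\times\R^{2d}$. On any time interval, the solutions of \eqref{e:intro} correspond one-to-one to the pairs of a solution of \eqref{e:affine} with continuous input and an initial hidden state in $\R^{2d}$.
\end{cor}
\begin{proof}
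We construct a bundle map $K$ from efforts to flows such that
\[
K+K^\top>0,\qquad K(\dd H,u)=(-F-Gu,\ h+Du)\quad\text{for all }u.
\]
Both conditions are convex in $K$, so it suffices to work locally. Where $\dd H\ne0$, the sections $a_0,\dots,a_m$ span a strict subbundle, by \eqref{e:strict}, homogeneity and continuity. There Lemma~\ref{l:extend} provides $K$.

In a chart near a critical point $x_*$, the gradient $\nabla H$ is a local diffeomorphism. In \eqref{e:strict}, insert the point $x$ with $\nabla H(x)=te$ and the input $tu$. The terms of first order in $t$, for both signs of $t$, give $F(x_*)=0$ and $h(x_*)=0$. By Hadamard's lemma, $F$ and $h$ are then smooth matrix multiples of $\nabla H$, which defines $K$. The terms of second order give $K(x_*)+K(x_*)^\top>0$, and this persists near $x_*$.

The graph of $K$ is a maximal strict bundle. Its solutions for the graph of $\dd H$ are those of \eqref{e:affine}. Now apply Theorem~\ref{t:construct}, whose proof gives $\Sigma=\Sigma_0$ in the strict case.
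\end{proof}

\begin{ex}
On $\R^n$ consider $\dot x=F(x)+u$, $y=Qx+\delta u$, with $H=\frac12x^\top Qx$ and $Q=Q^\top>0$. For $\delta=0$ the sections $a_j=(-\partial_j,\dd q_j)$ are lossless, and
\[
[a_i,[a_j,a_0]]=(-\partial_i\partial_jF,\ 0).
\]
By Theorem~\ref{t:fixed}(b), a representation with Hamiltonian $H$ requires $F$ to be affine. This excludes the damped, fully actuated rigid body $F(x)=x\times Qx-Qx$ in $\R^3$, unless $Q$ is a multiple of the identity. For every $\delta>0$ the same body satisfies \eqref{e:strict}, so it has a global representation.
\end{ex}

\begin{rem}
The hidden states in Corollary~\ref{c:passive} may grow without bound, and in general this cannot be avoided. The reason is the familiar fact that linear resistors and bounded storage do not rectify. Suppose that an equilibrium $(u,x,y)$ has a lift on $[0,\infty)$ with $X(s(t))$ bounded. Average \eqref{e:desc} over $[0,t]$, drop the component $z$, and let $t\to\infty$. Since linear images of $\calC$ are closed, $(y,u)$ lies in the monotone subspace
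\[
\{(y,u):(0,y,z,u)\in\calC\text{ for some }z\}.
\]
For $m=1$ this subspace is at most a line. But $\dot x=-x-x^3+u$, $y=x+u$ satisfies \eqref{e:strict} with $H=x^2/2$, and its equilibrium pairs $(y,u)$ are not collinear.
\end{rem}

\section{Conclusion, extensions and open problems}\label{s:concl}
For smooth pH structures with dissipation of constant rank, a single tensor decides whether the state modulation can be moved into the Lagrange structure. It is the Courant tensor in the lossless case, and it is absent in the strictly dissipative case. Whenever it vanishes, the fixed matrices \eqref{e:normal} suffice, and their size has the optimal order in $n$ for fixed $m$. For a prescribed Hamiltonian, the same bracket decides representability over an open dense set.

Integrability remains necessary when the rank of the dissipation varies, but we have not proved that it is sufficient near points where the rank drops. Likewise, lifts for all time were obtained only for split bundles. Already for Poisson structures, the existence of a complete symplectic realization is a further global condition \cite{CF04}. It would be interesting to find its dissipative counterpart.

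Our necessity results concern representations in the sense of Definition~\ref{d:desc}, in which hidden states store no energy. Representations that change the storage function are not covered. Finally, the map $w$ is supplied by Nash's theorem and is not explicit. For numerical purposes one would like computable approximate embeddings, together with bounds for the resulting error in the solutions.

\begin{thebibliography}{BMXZ18}

\bibitem[BMXZ18]{BMXZ18} C.~Beattie, V.~Mehrmann, H.~Xu, and H.~Zwart. Linear port-Hamiltonian descriptor systems. \emph{Math. Control Signals Systems} 30, 2018.

\bibitem[CF04]{CF04} M.~Crainic and R.~L. Fernandes. Integrability of Poisson brackets. \emph{J. Differential Geom.} 66, 2004.

\bibitem[CG94]{CG94} A.~V. Cherkaev and L.~V. Gibiansky. Variational principles for complex conductivity, viscoelasticity, and similar problems in media with complex moduli. \emph{J. Math. Phys.} 35, 1994.

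\bibitem[CM11]{CM11} M.~Crainic and I.~M\u arcu\c t. On the existence of symplectic realizations. \emph{J. Symplectic Geom.} 9, 2011.

\bibitem[Cou90]{Cou90} T.~J. Courant. Dirac manifolds. \emph{Trans. Amer. Math. Soc.} 319, 1990.

\bibitem[CvdS87]{CvdS87} P.~E. Crouch and A.~J. van der Schaft. \emph{Variational and Hamiltonian Control Systems}. Springer, 1987.

\bibitem[DvdS98]{DvdS98} M.~Dalsmo and A.~J. van der Schaft. On representations and integrability of mathematical structures in energy-conserving physical systems. \emph{SIAM J. Control Optim.} 37, 1998.

\bibitem[FM18]{FM18} P.~Frejlich and I.~M\u arcu\c t. On dual pairs in Dirac geometry. \emph{Math. Z.} 289, 2018.

\bibitem[FR26]{FR26} A.~Fischer and T.~Reis. Descriptor representations of geometric port-Hamiltonian systems on Hilbert spaces. arXiv:2611.06080, 2026.

\bibitem[GPPS23]{GPPS23} H.~Gernandt, F.~Philipp, T.~Preuster, and M.~Schaller. On the equivalence of geometric and descriptor representations of linear port-Hamiltonian systems. arXiv preprint, May 2023.

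\bibitem[Gro86]{Gro86} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem[GT89]{GT89} M.~J. Gotay and G.~M. Tuynman. $\R^{2n}$ is a universal symplectic manifold for reduction. \emph{Lett. Math. Phys.} 18, 1989.

\bibitem[Hit06]{Hit06} N.~Hitchin. Brackets, forms and invariant functionals. \emph{Asian J. Math.} 10, 2006.

\bibitem[ISWF26]{ISWF26} M.~Itani, M.~Schaller, K.~Worthmann, and T.~Faulwasser. Towards polynomial immersion of port-Hamiltonian systems. arXiv:2603.10906, 2026.

\bibitem[KBRS24]{KBRS24} A.~Karsai, T.~Breiten, J.~Ramme, and P.~Schulze. Nonlinear port-Hamiltonian systems and their connection to passivity. arXiv preprint, 2024.

\bibitem[Kir26a]{Kir26a} J.~Kirchhoff. Port-Hamiltonian formulation of energy-based modeling frameworks. arXiv:2606.21544, 2026.

\bibitem[Kir26b]{Kir26b} J.~Kirchhoff. Interconnection of port-Hamiltonian systems is not dynamical. arXiv:2608.29731, 2026.

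\bibitem[Mil90]{Mil90} G.~W. Milton. On characterizing the set of possible effective tensors of composites: the variational method and the translation method. \emph{Comm. Pure Appl. Math.} 43, 1990.

\bibitem[MM19]{MM19} V.~Mehrmann and R.~Morandin. Structure-preserving discretization for port-Hamiltonian descriptor systems. In \emph{Proc. 58th IEEE Conference on Decision and Control}, 2019.

\bibitem[MvdS26]{MvdS26} V.~Mehrmann and A.~J. van der Schaft. Nonlinear differential-algebraic systems with dissipative port-Hamiltonian structure. arXiv:2610.11455, 2026.

\bibitem[Nas56]{Nas56} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63, 1956.

\bibitem[\v SS19]{SS19} P.~\v Severa and T.~Strobl. Transverse generalized metrics and 2d sigma models. \emph{J. Geom. Phys.} 146, 2019.

\bibitem[vdSJ14]{vdSJ14} A.~J. van der Schaft and D.~Jeltsema. Port-Hamiltonian systems theory: an introductory overview. \emph{Found. Trends Syst. Control} 1, 2014.

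\bibitem[vdSM20]{vdSMa20} A.~J. van der Schaft and B.~Maschke. Dirac and Lagrange algebraic constraints in nonlinear port-Hamiltonian systems. \emph{Vietnam J. Math.} 48, 2020.

\bibitem[vdSM23]{vdSMe23} A.~J. van der Schaft and V.~Mehrmann. Linear port-Hamiltonian DAE systems revisited. \emph{Systems Control Lett.} 177, 2023.

\bibitem[Wei83]{Wei83} A.~Weinstein. The local structure of Poisson manifolds. \emph{J. Differential Geom.} 18, 1983.

\end{thebibliography}

\end{document}
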